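# Sharp Error Rates for Truncated Score Matching in Singular Density Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated score matching fits an unnormalized model on a domain by weighting the Fisher divergence with the distance to the boundary. Liu, Kanamori and Williams (2022) proved that its error is $O_P(n^{-1/(2\alpha-2)})$ when the population objective grows like the $\alpha$-th power of the parameter error. Singular models, such as mixtures with overlapping components, have $\alpha>2$. In this paper we determine the optimal rate for correctly specified models. If the score has $s$ derivatives in the data variable, the same estimator converges at rate $n^{-1/(\alpha+(\alpha-2)/s)}$, and no estimator does better. If the model is analytic in its parameter, the rate is $n^{-1/\alpha}$. In that case the Kullback–Leibler error is $O(1/n)$ uniformly over a compact parameter set, without identifiability, separation or boundary regularity. For truncated Gaussian location mixtures we also obtain the optimal dependence on the dimension. None of the bounds contains a factor $\log n$.

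## 1. Introduction

Spatial data are often recorded only inside an administrative border, and a common summary of such data is a mixture of a few Gaussian components. The analyst seldom knows how many components are present. If two fitted components describe the same cluster, the Fisher information is singular. The estimator must then cope with a degenerate model as well as an intractable normalizing constant.

Score Matching (SM; Hyvärinen, 2005) avoids the normalizing constant. Weighted versions handle the non-negative orthant (Hyvärinen, 2007; Yu et al., 2019) and more general domains (Yu et al., 2022). Liu, Kanamori and Williams (2022), hereafter LKW, use the distance to the boundary as the weight and call the method *TruncSM*. Their Theorem 4 bounds its error for a general parametric model.

Later guarantees mostly concern exponential families, whose objective is quadratic. They cover asymptotic efficiency (Koehler et al., 2023), polynomial families (Pabbaraju et al., 2023; Smedira et al., 2026), convex domains (Shetty et al., 2026) and linear sieves on boxes (Fan et al., 2026). For untruncated Gaussian convolutions, Ghosh et al. (2025) and Yakovlev et al. (2025) prove fast rates for the score, with logarithmic factors. To our knowledge, the bound of LKW is still the best one for SM in general singular models.

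In this paper we improve that bound and show that the new rates are optimal. The table gives the parameter error at confidence $1-\delta$, up to constants. Here $r$ is the number of parameters and $t=\log(e/\delta)$.

| Result | Setting | Error |
|---|---|---|
| LKW, Theorem 4 | loss Lipschitz in the parameter | $(r/(n\delta^2))^{1/(2\alpha-2)}$ |
| Theorem 1 | the same | $((r+1/\delta)/n)^{1/(2\alpha-2)}$ |
| Theorem 2 | correct model, $s$ derivatives | $((r+t)/n)^{1/(\alpha+(\alpha-2)/s)}$ |
| Theorem 4 | correct model, analytic | $(t/n)^{1/\alpha}$ |

The last two rows have matching lower bounds in $n$ and $\delta$, valid for all estimators. Theorem 5 treats the Gaussian mixtures used in the experiments of LKW, with constants independent of the dimension.

## 2. Problem Formulation

Let $V\subset\mathbb R^d$ be open and let $\Theta\subset\mathbb R^r$. For a positive unnormalized model $\bar p_\theta$, put $p_\theta=\bar p_\theta/\int_V\bar p_\theta$ on $V$. We assume that $\ell_\theta=\log\bar p_\theta$ is twice continuously differentiable in $x$. We observe $n$ independent samples from a distribution $Q$ with density $q$ on $V$.

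**Our task** is to find the rate at which TruncSM recovers the parameter and the density.

**The challenge** is that the mean of the SM loss measures first derivatives of $\ell_\theta$, with a weight that vanishes at the boundary. Its fluctuation involves second derivatives and unweighted first derivatives. A small excess loss therefore need not have a small variance.

**Notation.** We write $\partial_k=\partial/\partial x_k$, $P_n$ for the empirical mean, and $\nu_n=P_n-\mathbb E_q$. Throughout, $\delta\in(0,1)$ and $t=\log(e/\delta)$. The distance weight and its capped version are
$$g_0(x)=\operatorname{dist}(x,\mathbb R^d\setminus V),\qquad \bar g=\min(1,g_0).$$
The space $C_b^2(V)$ consists of the functions whose derivatives up to order two are bounded and continuous. In proofs, the positive constants $K$ and $c$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

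## 3. Generalized Score Matching and Its Error Bound

Given Lipschitz weights $g=(g_1,\dots,g_d)$, define
$$\mathrm{FH}_g(q,p_\theta)=\sum_k\mathbb E_q\big[g_k(\partial_k\ell_\theta-\partial_k\log q)^2\big],\qquad
m_\theta=\sum_k\big\{g_k(\partial_k\ell_\theta)^2+2\partial_k(g_k\partial_k\ell_\theta)\big\}.$$
We call $g$ *distance-like* if each $g_k/\bar g$ lies between two positive constants on $V$. On a bounded domain this covers the distance weights of LKW, capped or not, in any norm. All weights below are distance-like, except in Theorem 1, which allows any weight.

Put $M(\theta)=\mathbb E_qm_\theta$. We need the usual SM identity in a form that does not require a regular boundary.

**Lemma 1.** *Suppose that $q>0$, that $q$ and each $q\,\partial_k\ell_\theta$ belong to $W^{1,1}(V)$, and that $g_k(\partial_k\ell_\theta)^2$ and $g_k(\partial_k\log q)^2$ are $Q$-integrable. Then*
$$\mathrm{FH}_g(q,p_\theta)=M(\theta)+\sum_k\mathbb E_q[g_k(\partial_k\log q)^2].$$

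*Proof.* For $\tau>0$, the function $(g_k-\tau)_+\,q\,\partial_k\ell_\theta$ vanishes within a fixed distance of $\partial V$. Its extension by zero is in $W^{1,1}(\mathbb R^d)$, so its $k$-th derivative integrates to zero. Dominated convergence as $\tau\downarrow0$ gives $\int_V\partial_k(g_k\,q\,\partial_k\ell_\theta)=0$. Apply this to the cross term of $\mathrm{FH}_g$. ∎

Let $\theta^*$ minimize $M$ on $\Theta$. We write $\hat\theta$ for **any** point of $\Theta$ with $P_nm_{\hat\theta}\le P_nm_{\theta^*}$, such as an empirical minimizer. Each upper bound below holds for all such points on a single event. By definition,
$$M(\hat\theta)-M(\theta^*)\le|\nu_n(m_{\hat\theta}-m_{\theta^*})|.\tag{1}$$
With $f=\ell_\theta-\ell_{\theta'}$, the increments of the loss are
$$m_\theta-m_{\theta'}=\sum_k\big\{g_k\,\partial_k(\ell_\theta+\ell_{\theta'})\,\partial_kf+2\partial_k(g_k\partial_kf)\big\}.\tag{2}$$
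We also use the pseudometric $D$ given by $D(\theta,\theta')^2=\sum_k\mathbb E_q[g_k(\partial_kf)^2]$. If $q=p_{\theta^*}$, Lemma 1 gives $M(\theta)-M(\theta^*)=D(\theta,\theta^*)^2$.

**Assumption 1.** *There are $\alpha>1$ and $C_g>0$ such that $M(\theta)-M(\theta^*)\ge C_g\|\theta-\theta^*\|^\alpha$ on $\Theta$.*

**Assumption 2.** *There is a function $\dot m$ with $\|\dot m\|_{L^2(Q)}\le\Gamma$ such that $|m_\theta-m_{\theta'}|\le\dot m\,\|\theta-\theta'\|$ on $\Theta$.*

LKW derive Assumption 2 from fourth moment conditions. They state separation as
$$\inf_{\|\theta-\theta^*\|\ge h}M(\theta)-M(\theta^*)\ge C_gh^\alpha\qquad(h\le h_0),$$
and they also assume consistency. For bounded $\Theta$, their condition implies Assumption 1 with a smaller constant, so we do not need consistency. For general $\Theta$, our results apply to $\Theta\cap B(\theta^*,h_0)$ with the same $C_g$. They then hold unless $\hat\theta$ leaves this ball, which is the event that consistency serves to discard.

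Theorem 4 of LKW states that, with probability at least $1-\delta$,
$$\|\hat\theta-\theta^*\|\le\Big(K_\alpha\frac{\Gamma}{\delta\,C_g}\sqrt{\frac rn}\Big)^{1/(\alpha-1)}.\tag{3}$$

**Example 1.** Take $\frac12N(\theta,I)+\frac12N(-\theta,I)$ with $\|\theta\|\le1$, truncated to a bounded $V$, and let $\theta^*=0$. Then
$$M(\theta)-M(0)=\sum_k\theta_k^2\,\mathbb E_q[g_k\tanh^2\langle\theta,x\rangle]\asymp\|\theta\|^4 .$$
Thus $\alpha=4$, and (3) gives $n^{-1/6}$. The classical rate for over-fitted mixtures without truncation is $n^{-1/4}$ (Chen, 1995).

The example raises two questions:

1. Is the slower rate caused by the estimator, by the truncation, or by the analysis?
2. Is there a guarantee that survives when $C_g$ degenerates or the model is not identifiable?

## 4. Finite Sample Guarantees for Smooth Models

### 4.1 Non-Asymptotic Error Bounds

We first improve (3) without adding any assumption.

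**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|\le\Big(K_\alpha\frac{\Gamma}{C_g}\sqrt{\frac{r+1/\delta}{n}}\Big)^{1/(\alpha-1)},$$
*where $K_\alpha$ depends only on $\alpha$.*

Appendix A gives the proof, which uses standard truncation, chaining and peeling (see van der Vaart, 1998).

To improve the exponent, we use the fact that a truncated model is usually the restriction of a smooth model on a larger set. Let $V^+=\{x:\operatorname{dist}(x,V)<1\}$.

**Definition 1.** A bounded open set $V$ is *plump* if there is $c_V\in(0,1)$ such that $V\cap B(x,\tau)$ contains a ball of radius $c_V\tau$ for all $x\in V$ and $\tau\in(0,1]$.

Bounded Lipschitz domains are plump, by the uniform cone property. So is a disc with a radial crack.

**Assumption 3.** *The set $V$ is plump and $q=p_{\theta^*}$. For an integer $s\ge1$ and a constant $L$:*

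- *$1/L\le q\le L$ and $|\partial_k\ell_\theta|\le L$ on $V$;*
- *$\ell_\theta\in C^{s+1}(V^+)$, and the partial derivatives of $\ell_\theta-\ell_{\theta'}$ of orders $1,\dots,s+1$ are bounded on $V^+$ by $L\|\theta-\theta'\|$.*

The next inequality controls the fluctuation of the loss by the weighted divergence. Yakovlev et al. (2025) used Gagliardo–Nirenberg inequalities for this purpose in untruncated SM. Our version must also recover the unweighted term $|u|$ from a weight that vanishes on $\partial V$.

**Lemma 2.** *Let $V$ be plump. Suppose that $u\in C^s(V^+)$ and that its partial derivatives of orders $0,\dots,s$ are bounded by $N$. Then*
$$\big\|\,|u|+\bar g\|\nabla u\|\,\big\|_{L^2(V)}\le K_{V,s}\,\|\bar g^{1/2}u\|_{L^2(V)}^{1-1/s}\,N^{1/s}.$$

**Theorem 2.** *Suppose that Assumption 1 holds with $\alpha\ge2$ and that Assumption 3 holds. Then, with probability at least $1-\delta$,*
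$$\|\hat\theta-\theta^*\|\le K\Big(\frac{r+\log(e/\delta)}{n}\Big)^{1/\lambda},\qquad \lambda=\alpha+\frac{\alpha-2}{s}.$$
*The constant $K$ depends only on $V,g,s,L,\alpha$ and $C_g$.*

Both results are proved in Appendix B. For $s=1$ we have $\lambda=2\alpha-2$, the exponent in (3). For every $s\ge2$ and $\alpha>2$, the rate is polynomially faster.

### 4.2 Optimality of the Rate

For $\alpha=2$, Theorem 2 gives the parametric rate. For $\alpha>2$, no estimator improves on it, even with access to the normalizing constant.

**Theorem 3.** *Let $\alpha>2$, let $s\ge1$ be an integer, and let $V=(0,2\pi)$ and $\Theta=[0,1]$. There is a model that satisfies Assumptions 1–3 at every $\theta^*\in\Theta$, with constants independent of $\theta^*$, and has the following property. For some $c>0$, all $n$, all $\delta\le1/8$ and every estimator $\tilde\theta$,*
$$\sup_{\theta^*\in\Theta}P_{\theta^*}\Big(|\tilde\theta-\theta^*|\ge c\min(1,t/n)^{1/\lambda}\Big)\ge\delta .$$

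The construction is in Appendix C. The case $s=1$ shows that the exponent in (3) cannot be improved under Assumptions 1 and 2 alone. Some additional structure, such as smoothness, is therefore necessary.

## 5. Analytic Models without Separation

We now turn to the second question. We drop Assumption 1, plumpness and the extra derivatives in $x$. In their place we strengthen Lipschitz dependence on $\theta$ to analytic dependence. A map into a Banach space is *analytic* if it is locally the sum of a power series that converges absolutely in norm.

**Assumption 4.** *The set $V$ is bounded and connected, $\Theta$ is compact, and $\theta\mapsto\ell_\theta\in C_b^2(V)$ is analytic on a neighbourhood of $\Theta$.*

**Example 2.** By Cauchy's estimates, the analyticity condition holds whenever $\bar p_\theta(x)$ is positive and jointly real analytic near $\Theta\times\overline V$. This covers Gaussian mixtures with unknown weights, means and positive definite covariances, including zero weights and coinciding components. It also covers neural energy models with tanh or softplus activations.

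The key fact is that an analytic family can be expanded with coefficients controlled by any continuous norm, however weak.

**Lemma 3.** *Let $(\mathcal B,\|\cdot\|)$ be a real Banach space and let $|\cdot|_*$ be a continuous norm on it. Let $\Phi$ be a $\mathcal B$-valued analytic map on a neighbourhood of a compact set $Z\subset\mathbb R^N$. Then there are $b_1,b_2,\ldots\in\mathcal B$ with $\sum_j\|b_j\|<\infty$ such that, for every $z\in Z$,*
$$\Phi(z)=\sum_jc_j(z)\,b_j\qquad\text{with}\qquad\sup_j|c_j(z)|\le|\Phi(z)|_* .$$

The proof rests on finite generation of an ideal of coefficients. This idea goes back to Bautin and underlies the Bernstein inequalities of Françoise and Yomdin (1997). Analytic geometry is also the basis of Watanabe's (2009) asymptotic theory of singular likelihoods.

**Theorem 4.** *Under Assumption 4 there is a constant $K$, depending only on the model, $V$ and $g$, such that the following statements hold for all $n$ and $\delta$.*

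*(i) Let $q\in W^{1,1}(V)$ satisfy $q\ge q_0>0$ and have finite $\mathrm{FH}_g$ divergence from the model. With probability at least $1-\delta$,*
$$\sqrt{\mathrm{FH}_g(q,p_{\hat\theta})}\le\min_{\theta\in\Theta}\sqrt{\mathrm{FH}_g(q,p_\theta)}+K\sqrt{\frac{t}{q_0n}} .$$

*(ii) Let $q=p_{\theta^*}$ for any $\theta^*\in\Theta$. With probability at least $1-\delta$,*
$$\mathrm{FH}_g(q,p_{\hat\theta})+\mathrm{KL}(q\|p_{\hat\theta})+\sup_V\Big|\log\frac{p_{\hat\theta}}{q}\Big|^2\le\frac{Kt}{n}.$$
*If Assumption 1 also holds, then on the same event*
$$\|\hat\theta-\theta^*\|\le\Big(\frac{K\log(e/\delta)}{C_g\,n}\Big)^{1/\alpha}.\tag{4}$$

Appendix D proves the lemma and the theorem. In Example 1, (4) gives $n^{-1/4}$. The number of samples needed for error $h$ thus drops from order $h^{-6}$ to order $h^{-4}$.

Theorem 4 also makes TruncSM locally rate optimal at every parameter value. For a bounded pseudometric $\mathsf d$ on $\Theta$, define a modulus of continuity in the manner of Donoho and Liu (1991):
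$$\Omega(a)=\sup\{\mathsf d(\theta,\theta^*):\mathrm{KL}(p_{\theta^*}\|p_\theta)\le a\}.$$

**Corollary 1.** *In the setting of Theorem 4(ii), $\mathsf d(\hat\theta,\theta^*)\le\Omega(Kt/n)$ with probability at least $1-\delta$. Conversely, for $\delta\le1/8$ and every estimator $\tilde\theta$, there is $\theta$ with $\mathrm{KL}(p_{\theta^*}\|p_\theta)\le t/(5n)$ and*
$$P_\theta\Big(\mathsf d(\tilde\theta,\theta)\ge\tfrac13\Omega\big(t/(5n)\big)\Big)\ge\delta .$$

*Proof.* The first claim follows from Theorem 4(ii). For the second, choose a point that attains at least two thirds of the supremum. Apply the two-point bound of Appendix C to this point and $\theta^*$. ∎

Suppose that the exponent $\alpha$ is exact. By this we mean that, for every small $h$, some $\theta$ at distance $h$ from $\theta^*$ has $M(\theta)-M(\theta^*)=O(h^\alpha)$. Appendix D shows that $\mathrm{KL}\le KD^2$. Hence, for the Euclidean distance, $\Omega(a)\ge ca^{1/\alpha}$ for small $a$. The rate (4) is then optimal in both $n$ and $\delta$.

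## 6. Case Study: Truncated Gaussian Mixtures in High Dimension

The constant in Theorem 4 depends on the model, and so on $d$. For Gaussian location mixtures we can determine this dependence.

Let $\gamma=N(0,I_d)$. Let $\mathcal G$ be the set of probability measures with at most $J$ atoms in the closed ball of radius $R>0$ about the origin, and let $\bar p_G$ be the density of $G*\gamma$. Following Doss et al. (2023), we compare mixing measures through their moment tensors:
$$\rho(G,G')=\max_{1\le i\le2J-1}\Big\|\int\mu^{\otimes i}\,d(G-G')(\mu)\Big\|_F .$$

**Theorem 5.** *Let $V\subset\mathbb R^d$ be any open set with $\int\bar g\,d\gamma\ge\kappa>0$. Let $g_k=\bar g$ for all $k$, and let $q=p_{G^*}$ with $G^*\in\mathcal G$. With probability at least $1-\delta$, the TruncSM estimator $\hat G$ satisfies*
$$\rho(\hat G,G^*)^2+\mathrm{KL}(\bar p_{G^*}\|\bar p_{\hat G})+\mathrm{KL}(q\|p_{\hat G})\le K\,\frac{d+\log(e/\delta)}{n}.$$
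*Conversely, on every such $V$, every estimator has $\rho^2\ge c\min(1,d/n)$ with probability at least $1/4$ under some $G^*\in\mathcal G$. The constants $K$ and $c$ depend only on $J$, $R$ and $\kappa$.*

The proof is in Appendix E. The domain may be unbounded, disconnected or non-convex. If it contains the $\tau$-neighbourhood of a set of Gaussian mass $a$, with $\tau\le1$, one can take $\kappa=\tau a$. The middle term shows that the mixture is also recovered outside $V$. For the model of Example 1, the theorem gives $\|\hat\theta\|\le K((d+t)/n)^{1/4}$.

Doss et al. (2023) obtained the squared Hellinger rate $d/n$ for untruncated data, using an estimator built from pairwise tests. Theorem 5 shows that minimizing the SM objective attains this order under truncation.

## 7. Conclusions and Future Works

For correctly specified models, TruncSM attains the optimal rate at every level of smoothness. The exponent of LKW is the least smooth case, and $1/\alpha$ is the analytic case. Three questions remain.

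- The constants in Theorems 4 and 5 come from compactness arguments. Can they be made explicit?
- Under misspecification, Theorem 4(i) controls the divergence. When does the parameter converge faster than Theorem 1 guarantees?
- Our bounds are statistical. When can an efficient algorithm find a point whose empirical loss is at most that of $\theta^*$?

## Appendix A. Proof of Theorem 1

We use Bernstein's inequality in the following form. If $\|f\|_{L^2(Q)}\le a$ and $\|f\|_\infty\le b$, then
$$P\big(|\nu_nf|>a\sqrt{2u/n}+bu/n\big)\le2e^{-u}.\tag{A.1}$$

**Lemma A.** *Let $S\subset\mathbb R^r$ contain $\theta^*$ and lie within distance $\Delta$ of it. Suppose that, on $S$,*
$$\|f_\theta-f_{\theta'}\|_{L^2(Q)}\le a\big(\|\theta-\theta'\|/\Delta\big)^{1/s},\qquad\|f_\theta-f_{\theta'}\|_\infty\le b\|\theta-\theta'\|/\Delta .$$
*Put $\varepsilon^2=(r+t)/n$. For each integer $l\ge1$, with probability at least $1-\delta e^{-l-1}$,*
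$$\sup_{\theta\in S}|\nu_n(f_\theta-f_{\theta^*})|\le K_s\,l\,(a\varepsilon+b\varepsilon^2).$$

*Proof.* Let $S_0=\{\theta^*\}$. For $j\ge1$, let $S_j\subset S$ be a $2^{-j}\Delta$-net with at most $(3\cdot2^j)^r$ points. Write $\pi_j\theta$ for a nearest point of $S_j$. There are at most $e^{4jr}$ pairs $(\pi_j\theta,\pi_{j-1}\theta)$, and the points of each pair are within $3\cdot2^{-j}\Delta$ of each other.

Apply (A.1) to the corresponding increments with $u=6j(r+t+l)\le12jl\,n\varepsilon^2$. The total failure probability is at most $\sum_j2e^{-6j(t+l)}\le e^{-t-l}=\delta e^{-l-1}$. Since $f_{\pi_j\theta}\to f_\theta$ uniformly, we may sum the increments. This gives the bound $Kl\sum_jj(2^{-j/s}a\varepsilon+2^{-j}b\varepsilon^2)$. ∎

These failure probabilities sum over $l\ge1$ to less than $\delta/2$.

*Proof of Theorem 1.* Put $\bar\varepsilon^2=(r+1/\delta)/n$. Since $t\le1/\delta$, we have $\varepsilon\le\bar\varepsilon$.

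Let $w=\dot m\,\mathbf 1\{\dot m>\Gamma/\bar\varepsilon\}$. Then $\mathbb E_qw\le\Gamma\bar\varepsilon$. By Chebyshev's inequality, $\nu_nw\le\Gamma\sqrt{2/(n\delta)}$ with probability at least $1-\delta/2$. On this event $(P_n+\mathbb E_q)w\le4\Gamma\bar\varepsilon$.

Let $\Delta_0$ be the claimed error bound and let $\Delta_l=2^l\Delta_0$. For each $l\ge1$, apply Lemma A to
$$f_\theta=(m_\theta-m_{\theta^*})\mathbf 1\{\dot m\le\Gamma/\bar\varepsilon\},$$
with $s=1$, $\Delta=\Delta_l$, $a=\Gamma\Delta_l$ and $b=\Gamma\Delta_l/\bar\varepsilon$. The omitted part of $m_\theta-m_{\theta^*}$ is at most $\Delta_lw$ in absolute value. Hence, with probability at least $1-\delta$,
$$\sup_{\|\theta-\theta^*\|\le\Delta_l}|\nu_n(m_\theta-m_{\theta^*})|\le Kl\,\Gamma\bar\varepsilon\Delta_l\qquad\text{for all }l\ge1,$$
where $K$ is universal.

Suppose that $\Delta_{l-1}<\|\hat\theta-\theta^*\|\le\Delta_l$. Then (1) and Assumption 1 give $K_\alpha2^{(l-1)(\alpha-1)}\le2Kl$. For $K_\alpha$ large enough, this fails for every $l\ge1$. ∎

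## Appendix B. Proofs of Lemma 2 and Theorem 2

### B.1 Proof of Lemma 2

Write $\|\cdot\|_B$ for the $L^2(B)$ norm. Fix $\tau\in(0,1]$ and a maximal $\tau$-separated set $\{x_i\}\subset V$. The balls $B_i=B(x_i,\tau)$ cover $V$, lie in $V^+$, and overlap at most $3^d$ times. Put $G_i=\max(\tau,\bar g(x_i))\le1$. Then $\bar g\le2G_i$ on $B_i$.

Each $B_i\cap V$ contains a ball $B_i'$ of radius $c_V\tau/2$ on which $\bar g\ge c_VG_i/2$. If $\bar g(x_i)\ge\tau$, centre this ball at $x_i$. Otherwise, halve the radius of the ball given by plumpness.

Let $P$ be the Taylor polynomial of $u$ at $x_i$ of degree $s-1$. On $B_i$,
$$|u-P|+\tau\|\nabla(u-P)\|\le KN\tau^s .$$
The ball $B_i$ lies in the concentric dilation of $B_i'$ by the factor $4/c_V$. All norms on polynomials of degree at most $s-1$ are equivalent, so rescaling gives $\|P\|_{B_i}+\tau\|\nabla P\|_{B_i}\le K\|P\|_{B_i'}$. Therefore
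$$\|u\|_{B_i}+\tau\|\nabla u\|_{B_i}\le K\big(\|u\|_{B_i'}+N\tau^s|B_i|^{1/2}\big).$$
Multiply by $2G_i/\tau\ge1$, and use $G_i\le1$ and $G_i\le G_i^{1/2}\le K\bar g^{1/2}$ on $B_i'$. This gives
$$\big\||u|+\bar g\|\nabla u\|\big\|_{B_i\cap V}\le K\big(\tau^{-1}\|\bar g^{1/2}u\|_{B_i'}+N\tau^{s-1}|B_i|^{1/2}\big).$$
Square and sum over $i$. With $\eta=\|\bar g^{1/2}u\|_V$, we obtain
$$\big\||u|+\bar g\|\nabla u\|\big\|_V\le K(\eta/\tau+N\tau^{s-1}).$$
If $\eta=0$, then $u=0$ on $V$ and there is nothing to prove. Otherwise choose $\tau=(\eta/(N|V|^{1/2}))^{1/s}$, which is at most $1$. ∎

### B.2 Proof of Theorem 2

Put $u_k=\partial_k(\ell_\theta-\ell_{\theta'})$. By (2),
$$|m_\theta-m_{\theta'}|\le K\sum_k(|u_k|+\bar g\|\nabla u_k\|).$$
Assumption 3 and Lemma 2 therefore give
$$\|m_\theta-m_{\theta'}\|_\infty\le K\|\theta-\theta'\|,\qquad
\|m_\theta-m_{\theta'}\|_{L^2(Q)}\le K\,D(\theta,\theta')^{1-1/s}\|\theta-\theta'\|^{1/s}.\tag{B.1}$$

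Let $\varepsilon^2=(r+t)/n$ and $\beta=\lambda/\alpha=1+(1-2/\alpha)/s\ge1$. We show that $D(\hat\theta,\theta^*)\le K\varepsilon^{1/\beta}$. Since the scores are bounded, $D\le K$ everywhere, so we may assume $\varepsilon\le1$.

For $l\ge1$, let $\eta_l=2^l\varepsilon^{1/\beta}$ and $S=\{\theta\in\Theta:D(\theta,\theta^*)\le\eta_l\}$. By Assumption 1, $S$ lies within distance $\Delta=(\eta_l^2/C_g)^{1/\alpha}$ of $\theta^*$. Any two points of $S$ satisfy $D\le2\eta_l$. By (B.1), Lemma A applies to $m_\theta$ with
$$a=K\eta_l^{1-1/s+2/(\alpha s)}=K\eta_l^{2-\beta},\qquad b=K\eta_l^{2/\alpha}.$$
Thus, with probability at least $1-\delta$, for all $l\ge1$,
$$\sup_{D(\theta,\theta^*)\le\eta_l}\frac{|\nu_n(m_\theta-m_{\theta^*})|}{\eta_l^2}\le Kl\big(\eta_l^{-\beta}\varepsilon+\eta_l^{-(2-2/\alpha)}\varepsilon^2\big)\le Kl\,2^{-l}.$$
The last step uses $\beta\ge1$, $\eta_l\ge2^l\varepsilon$ and $1\le2-2/\alpha\le2$.

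If $\eta_l/2<D(\hat\theta,\theta^*)\le\eta_l$, then (1) forces $1/4\le Kl2^{-l}$. So $l$ is bounded by a constant, and $D(\hat\theta,\theta^*)\le K\varepsilon^{1/\beta}$. Assumption 1 now gives $\|\hat\theta-\theta^*\|\le K\varepsilon^{2/\lambda}$. ∎

## Appendix C. Proof of Theorem 3

**Two standard bounds.** With $f=\ell_{\theta'}-\ell_\theta$, Hoeffding's lemma gives
$$\mathrm{KL}(p_\theta\|p_{\theta'})=\log\mathbb E_{p_\theta}e^{f}-\mathbb E_{p_\theta}f\le\tfrac12\|f\|_\infty^2 .\tag{C.1}$$
The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$ (see Tsybakov, 2009). Also, $\frac14e^{-t/5}\ge\delta$ for $\delta\le1/8$.

These two facts give the *two-point bound*. If $\mathrm{KL}(p_\theta\|p_{\theta'})\le t/(5n)$ and $\delta\le1/8$, then under one of $\theta,\theta'$ any given estimator errs by at least half their distance with probability at least $\delta$.

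**The model.** For $j\ge0$, put $\omega_j=2(j+\lceil2^{j(\alpha-2)/(2s)}\rceil)$. These are increasing even integers, and $\omega_j^{-2s}\asymp2^{-j(\alpha-2)}$.

Let $c_j:[0,1]\to[0,1]$ be linear on each interval $[2^{-i-1},2^{-i}]$, with $c_j(2^{-i})=2^{-j}\mathbf 1\{i=j\}$ and $c_j(0)=0$. Then
$$\sum_jc_j(\theta)=\theta,\qquad\sum_j|c_j(\theta)-c_j(\theta')|\le3|\theta-\theta'| .$$
On $(2^{-j-1},2^{-j}]$, only $c_j$ and $c_{j+1}$ can be nonzero. Define
$$\ell_\theta(x)=\sum_jc_j(\theta)\,\omega_j^{-s-1}\cos(\omega_jx).$$
All derivatives of $\ell_\theta-\ell_{\theta'}$ up to order $s+1$ are bounded by $3|\theta-\theta'|$, and $\ell_0=0$. Hence Assumptions 2 and 3 hold uniformly in $\theta^*$.

**Separation.** Let $\theta'<\theta$ with $\theta\in(2^{-j-1},2^{-j}]$, and put $a_i=c_i(\theta)-c_i(\theta')$. Then $a_j+a_{j+1}\ge\theta-\theta'$.

The function $u=\partial_x(\ell_\theta-\ell_{\theta'})$ has period $\pi$, so $\int_Vu^2\cos x\,dx=0$. Moreover $\bar g\ge(1-\cos x)/2$, and the model densities are uniformly bounded below. For any $q$ in the model,
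$$D(\theta,\theta')^2\ge c\int_Vu^2=c\pi\sum_ia_i^2\omega_i^{-2s}\ge c(\theta-\theta')^2\theta^{\alpha-2}\ge c(\theta-\theta')^\alpha .$$
This is Assumption 1 at every $\theta^*$.

**Indistinguishability.** For the same $\theta$, (C.1) gives
$$\mathrm{KL}(p_0\|p_\theta)\le\theta^2\omega_j^{-2s-2}\le K\theta^{2+(\alpha-2)(s+1)/s}=K\theta^\lambda .$$
Apply the two-point bound to $0$ and $\theta=c\min(1,t/n)^{1/\lambda}$, with $c$ small. ∎

## Appendix D. Proofs of Lemma 3 and Theorem 4

### D.1 Proof of Lemma 3

It suffices to prove the claim near each point of $Z$. Finitely many such neighbourhoods cover $Z$, and their sequences $(b_j)$ can be merged.

After translating and rescaling $z$, we may assume that
$$\Phi(z)=\sum_{\beta\in\mathbb N^N}z^\beta a_\beta\quad\text{for }\|z\|_\infty<1,\qquad\sum_\beta\|a_\beta\|<\infty .$$
Define the bounded operator $A:\ell^2(\mathbb N^N)\to\mathcal B$ by $Ac=\sum_\beta c_\beta a_\beta$, and let $H=(\ker A)^\perp$. Let $\Psi(z)$ be the orthogonal projection of $(z^\beta)_\beta$ onto $H$. Then $\Phi=A\Psi$. We claim that
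$$\|\Psi(z)\|_{\ell^2}\le K|\Phi(z)|_*\qquad\text{near }z=0.\tag{D.1}$$
Given (D.1), take $b_\beta=Ka_\beta$ and $c(z)=\Psi(z)/K$.

For $v\in H$, the function $\psi_v(z)=\langle v,\Psi(z)\rangle=\sum_\beta v_\beta z^\beta$ is a convergent power series. The ring of convergent real power series in $N$ variables is Noetherian. So the ideal generated by all the $\psi_v$ is generated by finitely many of them, say $\psi_{v_1},\dots,\psi_{v_m}$. For each $v\in H$ there is therefore a constant $K_v$ with
$$|\psi_v|\le K_v\sum_{j\le m}|\psi_{v_j}|\tag{D.2}$$
on a neighbourhood of $0$ that may depend on $v$.

Suppose that (D.1) fails. Then there are $z_i\to0$ with $\Psi(z_i)\ne0$ such that the unit vectors $e_i=\Psi(z_i)/\|\Psi(z_i)\|_{\ell^2}$ satisfy $|Ae_i|_*\to0$. Pass to a subsequence that converges weakly to some $e\in H$. The continuous seminorm $c\mapsto|Ac|_*$ is weakly lower semicontinuous, so $Ae=0$. Since $e\in(\ker A)^\perp$, we get $e=0$. It follows that
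$$\sigma_i:=\frac1i+\sum_{j\le m}|\langle v_j,e_i\rangle|\longrightarrow0 .$$
By (D.2), the sequence $\langle v,e_i/\sigma_i\rangle$ is bounded for each fixed $v\in H$. By the uniform boundedness principle, $e_i/\sigma_i$ is bounded in norm. But its norm is $1/\sigma_i\to\infty$, a contradiction. ∎

### D.2 Proof of Theorem 4

Fix $x_0\in V$ and replace $\ell_\theta$ by $\ell_\theta-\ell_\theta(x_0)$. This changes neither $p_\theta$ nor $m_\theta$, and it preserves analyticity. Put
$$\mathcal B=\{f\in C_b^2(V):f(x_0)=0\},\qquad|f|_*^2=\sum_k\int_Vg_k(\partial_kf)^2\,dx .$$
Since $V$ is bounded and connected, $|\cdot|_*$ is a continuous norm on $\mathcal B$.

Apply Lemma 3 on $\Theta\times\Theta$ to the maps $\ell_\theta-\ell_{\theta'}$ and $\ell_\theta+\ell_{\theta'}$. We obtain sequences $(b_j)$ and $(b_i')$ with summable norms such that
$$\ell_\theta-\ell_{\theta'}=\sum_jc_jb_j,\quad|c_j|\le|\ell_\theta-\ell_{\theta'}|_*,\qquad
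\ell_\theta+\ell_{\theta'}=\sum_ic_i'b_i',\quad|c_i'|\le K.\tag{D.3}$$
Substituting into (2) gives
$$m_\theta-m_{\theta'}=\sum_{i,j}c_i'c_j\sum_kg_k\,\partial_kb_i'\,\partial_kb_j+2\sum_jc_j\sum_k\partial_k(g_k\partial_kb_j).$$
After relabelling and rescaling, this reads $m_\theta-m_{\theta'}=\sum_j\xi_jW_j$ with $|\xi_j|\le|\ell_\theta-\ell_{\theta'}|_*$. The functions $W_j$ do not depend on $\theta$, $\theta'$ or $q$, and $B:=\sum_j\|W_j\|_\infty$ is finite.

Let $Y=\sum_j|\nu_nW_j|$. Then $\mathbb EY\le B/\sqrt n$, and changing one observation changes $Y$ by at most $2B/n$. By McDiarmid's inequality, $Y\le B(1+\sqrt{2t})/\sqrt n$ with probability at least $1-e^{-t}\ge1-\delta$. On this event, for all $\theta,\theta'$,
$$|\nu_n(m_\theta-m_{\theta'})|\le Y|\ell_\theta-\ell_{\theta'}|_*\le K\sqrt{t/(q_0n)}\;D(\theta,\theta').$$

(i) Write $F(\theta)=\mathrm{FH}_g(q,p_\theta)^{1/2}$. The triangle inequality gives $D(\hat\theta,\theta^*)\le F(\hat\theta)+F(\theta^*)$. By Lemma 1 and (1),
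$$F(\hat\theta)^2-F(\theta^*)^2\le K\sqrt{t/(q_0n)}\,\big(F(\hat\theta)+F(\theta^*)\big),$$
which proves (i).

(ii) The functions $\ell_\theta$ are uniformly bounded, so a single $q_0>0$ is a lower bound for every $p_{\theta^*}$. Part (i) gives $D(\hat\theta,\theta^*)^2\le Kt/n$, and Assumption 1 then gives (4).

By (D.3), $\|\ell_\theta-\ell_{\theta^*}\|_\infty\le KD(\theta,\theta^*)$ for every $\theta$. Hence (C.1) gives $\mathrm{KL}(p_{\theta^*}\|p_\theta)\le KD(\theta,\theta^*)^2$. Finally, $|\log(p_\theta/p_{\theta^*})|\le2\|\ell_\theta-\ell_{\theta^*}\|_\infty$. ∎

## Appendix E. Proof of Theorem 5

We borrow three ideas: moment comparison by polynomial interpolation (Wu and Yang, 2020), normalized differences of mixtures (Gassiat and van Handel, 2014), and the local covering bound of Doss et al. (2023). We prove the versions that we need.

Put
$$F_G(x)=\int e^{\langle\mu,x\rangle-\|\mu\|^2/2}\,dG(\mu),\qquad h_G=\log F_G .$$
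Then $F_G$ is the density of $G*\gamma$ with respect to $\gamma$.

For a pair $G,G'$, write $\rho=\rho(G,G')$ and $f=h_G-h_{G'}$. Let $\Pi$ be the orthogonal projection onto a subspace of dimension $d'=\min(d,2J)$ that contains all their atoms, and let $z=\|\Pi x\|$. The functions $F_G$ and $F_{G'}$ depend only on $\Pi x$, and $\rho$ is rotation invariant. We may therefore regard these two functions as defined on $\mathbb R^{d'}$.

### E.1 Upper Bounds on Increments

Let $\psi$ be smooth on the ball of radius $R$ in $\mathbb R^{d'}$, and let $\mu_1,\dots,\mu_N$ be points of that ball. Then $\psi$ agrees at these points with a polynomial of degree at most $N-1$ whose coefficients are bounded by $K_N\|\psi\|_{C^{N-1}}$. This is clear for $N=1$. For the induction step, write
$$\psi(\mu)=\psi(\mu_1)+\sum_k(\mu-\mu_1)_k\int_0^1\partial_k\psi\big(\mu_1+v(\mu-\mu_1)\big)\,dv$$
and interpolate each integral at $\mu_2,\dots,\mu_N$.

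Taking $N=2J$ gives $|\int\psi\,d(G-G')|\le K\rho\|\psi\|_{C^{2J-1}}$. Apply this to $\psi(\mu)=\mu^\beta e^{\langle\mu,x\rangle-\|\mu\|^2/2}$ to get
$$|\partial^\beta(F_G-F_{G'})(x)|\le K\rho\,e^{K\|x\|}\qquad(x\in\mathbb C^{d'},\ |\beta|\le2).\tag{E.1}$$
For real $x$, the function $1/F_G$ and the derivatives of $F_G$ up to order two are bounded by $Ke^{Kz}$. Hence
$$\|\nabla f\|+|\operatorname{tr}\nabla^2f|\le K\rho\,e^{Kz}.$$
The left side is also at most $K$, because $\nabla h_G$ and $\nabla^2h_G$ are the mean and covariance of a reweighting of $G$. By (2),
$$m_G-m_{G'}=\bar g\,\langle\nabla h_G+\nabla h_{G'}-2\Pi x,\nabla f\rangle+2\bar g\operatorname{tr}\nabla^2f+2\langle\nabla\bar g,\nabla f\rangle .$$
Since $\|\nabla\bar g\|\le1$, there is a constant $K_1\ge1$ with
$$|m_G-m_{G'}|\le K\min\{1+z,\ \rho\,e^{K_1z}\}.\tag{E.2}$$
The bound (E.1) also gives
$$\mathrm{KL}(\bar p_G\|\bar p_{G'})\le\int\frac{(F_G-F_{G'})^2}{F_{G'}}\,d\gamma\le K\rho^2.\tag{E.3}$$

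### E.2 Lower Bound on the Objective

We claim that some $c>0$ satisfies $\gamma(\|\nabla f\|<c\rho)\le\kappa/4$ for all pairs. Suppose not. Then, for a fixed $d'\le2J$, there are pairs $(G_i,G_i')$ on $\mathbb R^{d'}$ with $\rho_i>0$ and
$$\gamma(\|\nabla f_i\|<\rho_i/i)>\kappa/4 .$$
Put $H_i=(F_{G_i}-F_{G_i'})/\rho_i$. By (E.1) and Montel's theorem, a subsequence of $(H_i,F_{G_i},F_{G_i'})$ converges locally uniformly to entire functions $(H,F,\tilde F)$. The limits $F$ and $\tilde F$ are positive on $\mathbb R^{d'}$. Dominated convergence gives $\int\tilde F\,d\gamma=1$ and $\int H\,d\gamma=0$.

For the Hermite polynomial $\mathrm{He}_\beta$ we have
$$\int H_i\,\mathrm{He}_\beta\,d\gamma=\rho_i^{-1}\int\mu^\beta\,d(G_i-G_i').$$
Passing to the limit and using the definition of $\rho_i$ shows that $H\not\equiv0$. Since $H$ has mean zero, $H/\tilde F$ is not constant. Now
$$\frac{\nabla f_i}{\rho_i}=\frac{F_{G_i'}\nabla H_i-H_i\nabla F_{G_i'}}{F_{G_i}F_{G_i'}}\longrightarrow\frac{\tilde F}{F}\,\nabla\frac{H}{\tilde F}.$$
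The limit is real analytic and not identically zero, so it is nonzero almost everywhere. Hence $\gamma(\|\nabla f_i\|<\rho_i/i)\to0$, a contradiction.

By Jensen's inequality, $F_{G^*}(x)\ge e^{\langle\bar\mu,x\rangle-R^2/2}$, where $\bar\mu$ is the mean of $G^*$. After decreasing $c$, we therefore also have $\gamma(F_{G^*}<c)\le\kappa/4$. Outside these two exceptional sets, $\bar g$ still has $\gamma$-integral at least $\kappa/2$. With $Z^*=\int_VF_{G^*}\,d\gamma\le1$, it follows that
$$Z^*\ge c,\qquad M(G)-M(G^*)\ge\int\bar g\,\|\nabla h_G-\nabla h_{G^*}\|^2F_{G^*}\,d\gamma\ge c\,\rho(G,G^*)^2.\tag{E.4}$$
In particular $q\le K\bar p_{G^*}$, so (E.2) implies $\|m_G-m_{G'}\|_{L^2(Q)}\le K\rho$. The chain rule for relative entropy also gives
$$\mathrm{KL}(q\|p_G)\le\mathrm{KL}(\bar p_{G^*}\|\bar p_G)/Z^*.\tag{E.5}$$

Let $\varepsilon^2=(d+t)/n$. By (E.3) and (E.5), the upper bound follows once we show $\rho(\hat G,G^*)\le K\varepsilon$. Since $\rho$ is bounded, we may assume that $T:=K_1^{-1}\log(1/\varepsilon)\ge1$.

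### E.3 A Uniform Tail Bound

We show that, with probability at least $1-\delta/2$, every orthogonal projection $\Pi$ of rank at most $2J$ satisfies
$$(P_n+\mathbb E_q)\big[(1+z)\mathbf 1\{z>T\}\big]\le K\varepsilon^2/T.\tag{E.6}$$

Let $\phi(y)=(|y|-T/\sqrt{8J})_+^2$, which is convex. Let $(v_i)$ be an orthonormal basis of the range of $\Pi$. At each $x$, some $v_i$ has $|\langle v_i,x\rangle|\ge z/\sqrt{2J}$. Consequently,
$$(1+z)\mathbf 1\{z>T\}\le\frac{16J}{T}\sum_i\phi(\langle v_i,x\rangle).$$

For $\|v\|\le2$, the bound $q\le K\bar p_{G^*}$ gives $\mathbb E_qe^{2c\langle v,x\rangle^2}\le K$ for a small $c$. Hence
$$\mathbb E_qe^{c\phi(\langle v,x\rangle)}\le1+Ke^{-cT^2/(8J)}\le1+K\varepsilon^2 .$$
Thus $\mathbb E_q\phi(\langle v,x\rangle)\le K\varepsilon^2$. By Chernoff's bound, for a larger $K$ we have $P_n\phi(\langle v,x\rangle)\le K\varepsilon^2$ except with probability $5^{-d}e^{-t}$.

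Take a union bound over $v\in2\mathcal N$, where $\mathcal N$ is a $\frac12$-net of the unit sphere with at most $5^d$ points. The convex hull of $2\mathcal N$ contains the unit ball. By convexity, the bound extends to all unit vectors, which proves (E.6).

### E.4 Chaining

For $j\ge1$, the set $\mathcal G_\eta=\{G:\rho(G,G^*)\le\eta\}$ has a $2^{-j}\eta$-net of size at most $e^{Kdj}$. To see this, write the moment tensors of $G-G^*$ as $U^{\otimes i}S_i$. Here $U$ is a $d\times d'$ matrix with orthonormal columns, and $S_i$ is a tensor over $\mathbb R^{d'}$ with $\|S_i\|_F\le\eta$. We have
$$\|U^{\otimes i}S_i-U'^{\otimes i}S_i'\|_F\le i\eta\|U-U'\|_{\mathrm{op}}+\|S_i-S_i'\|_F .$$
The vector $(U,(S_i/\eta)_i)$ lies in the unit ball of a normed space of dimension at most $Kd$. Partition this ball into at most $e^{Kdj}$ cells of diameter at most $2^{-j}/(2J)$, and choose one $G$ from each occupied cell.

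Let $\eta=2^l\varepsilon$ with $l\ge1$, and let $j_*=\lceil2\log_2(1/\varepsilon)\rceil\le KT$. For $G\in\mathcal G_\eta$, let $G_0=G^*$, let $G_j$ be a nearest point of the $j$-th net for $1\le j\le j_*$, and let $G_{j_*+1}=G$. Then $m_G-m_{G^*}$ is the sum of the links $m_{G_j}-m_{G_{j-1}}$. Split each link into its parts on $\{z>T\}$ and $\{z\le T\}$, using the projection of that pair.

- By (E.2) and (E.6), the parts on $\{z>T\}$ contribute at most $(j_*+1)K\varepsilon^2/T\le K\varepsilon^2$ to $|\nu_n(m_G-m_{G^*})|$.
- On $\{z\le T\}$, (E.2) bounds a link by $K\rho/\varepsilon$. The last link has $\rho\le\varepsilon^2\eta$, so this part of it contributes at most $K\eta\varepsilon$.
- At level $j\le j_*$ there are at most $e^{Kdj}$ truncated links. Each has $L^2(Q)$ norm at most $K2^{-j}\eta$ and supremum at most $K2^{-j}\eta/\varepsilon$. By (A.1) with $u=K_2\,jl(d+t)$, each contributes at most $Kjl\,2^{-j}\eta\varepsilon$. For $K_2$ large, the failure probabilities over all links, all $j$ and all $l$ sum to at most $\delta/2$.

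Hence, with probability at least $1-\delta$,
$$\sup_{G\in\mathcal G_\eta}|\nu_n(m_G-m_{G^*})|\le Kl\,\eta\varepsilon\qquad\text{for all }\eta=2^l\varepsilon,\ l\ge1 .$$
If $\eta/2<\rho(\hat G,G^*)\le\eta$, then (1) and (E.4) give $2^l\le Kl$. So $l$ is bounded by a constant, and $\rho(\hat G,G^*)\le K\varepsilon$.

### E.5 The Lower Bound

For $a\le R$, the ball of radius $a$ contains $4^d$ points at mutual distance at least $a/4$. Take the point masses at these points as mixing measures. They are $a/4$-separated in $\rho$. By (E.4) and (E.5), their truncated laws have pairwise relative entropy at most $Ka^2$.

By Fano's inequality, every estimator has $\rho$-error at least $a/8$, under one of these measures, with probability at least
$$1-\frac{Kna^2+\log2}{d\log4}.$$
This is at least $1/4$ for $a^2=\min(R^2,cd/n)$ with $c$ small. ∎
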